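# On Gaussian Width and the Universality of Bandit Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that adversarial linear bandits on an arbitrary action set are governed by the Gaussian width of the set under an optimal design. Against an adaptive adversary, the squared width is the number of rounds needed to learn, up to logarithms and the dependence on accuracy. Mirror Descent with an explicit regularizer attains it. The largest width of a subset similarly determines the coefficient of $\sqrt n$ in the largest regret on a subset. Against an oblivious adversary, learning in dimension $d$ can be faster by a factor of about $\sqrt d$, and by no more.

## 1 Introduction

Mirror Descent is the standard method for online linear optimization. With full information, Srebro, Sridharan and Tewari [25] showed that it is nearly optimal in every geometry, and that the optimal regret is described by martingale type. That description involves a supremum over all martingales, as does the resulting regularizer, and they asked for something more explicit. The general construction of [14] takes time exponential in the dimension.

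With bandit feedback, the learner sees only the reward of its own action and runs Mirror Descent on estimated rewards [1, 7, 11]. For $n$ rounds on an action set $\mathcal W\subset\mathbb R^d$, the general guarantees are $\tilde O(d\sqrt n)$ and $O(\sqrt{dn\log|\mathcal W|})$. Lower bounds have been proved one family of sets at a time [6, 8, 10, 11, 24].

Here we give upper and lower bounds for every action set, in terms of one explicit quantity. For a distribution $\pi$ on $\mathcal W$, let $\Sigma_\pi=\mathbb E_\pi[ww^\top]$, and set

$$
\Gamma(\mathcal W)=\min_\pi\ \mathbb E\max_{w\in\mathcal W}\langle \Sigma_\pi^{-1/2}g,w\rangle,\qquad \bar\Gamma(\mathcal W)=\sup_{\mathcal U\subset\mathcal W}\Gamma(\mathcal U), \tag{1}
$$

where $g$ is a standard Gaussian vector. For bounded affine rewards chosen by an adaptive adversary, we prove that the minimax regret $\mathcal V_n$ satisfies, up to logarithmic factors,

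$$
\min\{n,\ \Gamma\sqrt n\}\ \lesssim\ \mathcal V_n\ \lesssim\ \min\{(\Gamma n)^{2/3},\ \bar\Gamma\sqrt n\}.
$$

Thus learning starts after about $\Gamma^2$ rounds. Moreover, $\min\{n,\bar\Gamma\sqrt n\}$ is the best regret bound that is monotone in the action set. In contrast with [25], no martingales appear in the answer.

We first construct a regularizer for which Mirror Descent attains $(\Gamma n)^{2/3}$, using one linear optimization over $\mathcal W$ per round (Section 3). We then prove the lower bound, which is the main step (Section 4). The difficulty is that a learner can adapt its exploration to what it has seen, whereas (1) involves a fixed design. We show that against a suitable adversary this gains only a logarithmic factor. Next we prove a structure theorem for sets with small $\bar\Gamma$, which yields the $\sqrt n$ bound (Section 5). Section 6 combines these results and treats oblivious adversaries. Section 7 computes examples.

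Gaussian widths of this kind were introduced for stochastic linear bandits by Katz-Samuels et al. [15] and used for stochastic regret in [28]. The closest work is that of Maiti, Xu and Jamieson [20]. They show that such a width characterizes stochastic best arm identification by *non-adaptive* designs. They also show, using norm estimation, that adaptive designs can be polynomially better. Our lower bound holds for all learners, and our oblivious upper bound borrows their idea of estimating norms.

For general adversarial problems, the information ratio [17, 18] and the decision-estimation coefficient [13] determine the dependence of regret on $n$. They leave factors depending on the number of actions, and even $\log|\mathcal W|$ can be of order $d$ here.

## 2 Bandit Linear Learning Problem

An *action set* is a compact set $\mathcal W$ that spans $\mathbb R^d$, $d\ge2$, and lies in a hyperplane $\{w:\langle e,w\rangle=1\}$. Write

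$$
h(x)=\max_{w\in\mathcal W}\langle x,w\rangle,\qquad \|x\|=\max_{w\in\mathcal W}|\langle x,w\rangle|,\qquad \mathcal X=\{x:\|x\|\le1\}.
$$

Let $a(x)\in\mathcal W$ be a measurable choice of maximizer in $h(x)$.

The hyperplane condition says that constant rewards are available, so the adversary can add observation noise. It holds for simplices, perfect matchings and spanning trees. Any other set is put in this form by appending a coordinate equal to $1$, which amounts to allowing affine rewards. This convention matters: on a Euclidean ball, the regret is $\tilde O(\sqrt{dn})$ without constant rewards [7] and about $d\sqrt n$ with them [24].

In round $t$ the adversary picks $x_t\in\mathcal X$ as a function of $w_1,\dots,w_{t-1}$. The learner, which may randomize, picks $w_t\in\mathcal W$ and observes only its reward $y_t=\langle x_t,w_t\rangle$. The value of the game is

$$
\mathcal V_n(\mathcal W)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{w\in\mathcal W}\ \mathbb E\sum_{t=1}^n\langle x_t,w-w_t\rangle .
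$$

The *learning time* $N_\delta$ is the least $n$ with $\mathcal V_n\le\delta n$. For oblivious adversaries, which fix $x_1,\dots,x_n$ in advance, we write $\mathcal V_n^{\rm obl}$ and $N_\delta^{\rm obl}$.

A *design* is a distribution $\pi$ on $\mathcal W$ with $\Sigma_\pi$ invertible, and the minimum in (1) is over designs. We call $\Gamma$ the *width* and $\bar\Gamma$ the *hereditary width*. Subsets $\mathcal U$ are compact and are regarded as action sets in their own span. A singleton has width and value zero. All these quantities are invariant under linear changes of coordinates, so we may put any given design in *isotropic position*, meaning $\Sigma_\pi=I$.

By the Kiefer–Wolfowitz theorem [16], there is a finitely supported design $\pi_{\rm KW}$ with $w^\top\Sigma_{\pi_{\rm KW}}^{-1}w\le d$ on $\mathcal W$, with equality on its support.

Throughout, $|\cdot|$ is the Euclidean norm and $L=\log(dn)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

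**Proposition 1.** *The minimum in (1) is attained, its objective is convex in $\pi$, and*
$$c\sqrt{d\log d}\le\Gamma\le\bar\Gamma\le\min\{d,\sqrt{2d\log|\mathcal W|}\}.$$
*For a design in isotropic position, the matrix $H=\mathbb E[a(g)g^\top]$ is positive semidefinite and has trace $\mathbb Eh(g)$. The design is optimal if and only if*
$$w^\top Hw\le\operatorname{tr}H\quad\text{for all }w\in\mathcal W. \tag{2}$$

Proofs not given in the text are in the Appendix.

## 3 Mirror Descent and Gaussian Width

Let $\pi$ be the equal mixture of an optimal design and $\pi_{\rm KW}$, and put it in isotropic position. Fix an exploration rate $\gamma\in(0,1]$. Take independent draws $q_i\sim\pi$, uniform signs $\epsilon_i$, and a geometric variable $N$ on $\{0,1,\dots\}$ with mean $\gamma n$. Define

$$
\xi=\frac2\gamma\sum_{i=1}^N\epsilon_iq_i,\qquad \Phi(\theta)=\mathbb E\,h(\theta+\xi),\qquad \Psi=\Phi^*. \tag{3}
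$$

Starting from $\theta_0=0$, the lazy form of Mirror Descent with regularizer $\Psi$ is

$$
u_t=\mathbb E_\xi\,a(\theta_{t-1}+\xi)\ \in\ \underset{u\in\operatorname{conv}\mathcal W}{\operatorname{argmax}}\ \big\{\langle\theta_{t-1},u\rangle-\Psi(u)\big\},\qquad \theta_t=\theta_{t-1}+\hat x_t .
$$

With probability $1-\gamma$, the learner plays $a(\theta_{t-1}+\xi)$ for a fresh $\xi$ and sets $\hat x_t=0$. Otherwise it plays $w_t\sim\pi$ and sets $\hat x_t=y_tw_t/\gamma$. This combines forced exploration [5], regularization by smoothing [2] and random playout [22, 26]. The geometric number of terms lets a single regularizer serve in every round.

**Lemma 2.** *Against any adaptive adversary, this algorithm satisfies*
$$
\mathbb E\max_{w\in\mathcal W}\sum_{t=1}^n\langle x_t,w-w_t\rangle\le2\gamma n+\frac{C\,\Gamma}{\gamma}\sqrt{\gamma n+d\log d}.
$$

The maximum here is inside the expectation, which is stronger than the definition of $\mathcal V_n$ requires.

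**Corollary 3.** $\mathcal V_n\le C(\Gamma n)^{2/3}$.

*Proof.* If $n<\Gamma^2$, use $\mathcal V_n\le2n$. Otherwise take $\gamma=(\Gamma^2/n)^{1/3}$, so that $\gamma n\ge\Gamma^2\ge cd\log d$. ∎

## 4 Gaussian Width and Value

In this section an optimal design is in isotropic position, so $\operatorname{tr}H=\Gamma$ and (2) holds.

A natural adversary would use a fixed Gaussian reward vector $\varepsilon g$ with added noise. However, a learner may find a good action after learning only a small part of $g$. We therefore subtract whatever the learner has learned:

$$
x_t=\varepsilon(g-\mu_{t-1})+\sigma z_te. \tag{4}
$$

Here $\mu_{t-1}$ is the posterior mean of $g$ given the learner's observations, and the $z_t$ are independent standard normal variables. Every learner has expected reward zero against (4).

We need a comparator, fixed before play, that stays correlated with the unlearned part of $g$. The choice $a(g)$ is unsafe, because a few measurements might reveal where the learner should look. We instead perturb $g$ by a larger Gaussian vector that never enters the rewards.

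**Lemma 4.** *Let $g$ be standard Gaussian, and suppose that $g\sim\mathcal N(\mu,V)$ conditionally on a $\sigma$-field $\mathcal F$. Assume that $V\preceq I$ and $\mathbb E\operatorname{tr}(H(I-V))\le\Gamma/8$. Let $\ell=\lceil12\log d\rceil$ and*
$$w^\star=a\big(g+\sqrt{2\ell-1}\,g'\big),$$
*where $g'$ is standard Gaussian and independent of $(g,\mathcal F)$. Then*
$$
\mathbb E\langle w^\star,g-\mu\rangle\ge\frac{\Gamma}{2\sqrt{2\ell}}.
$$

The proof views the perturbation as containing the hidden vectors of $\ell-1$ independent copies of the game. The information that matters for the comparator is summarized by one $d\times d$ Hessian. By matrix concentration, this Hessian cannot align with the measurements of more than about $\log d$ copies at once. This step was suggested by the bound on quantum random access codes [21].

**Corollary 5.** $\displaystyle \mathcal V_n\ge\frac{c\,\min\{n,\Gamma\sqrt n\}}{\sqrt{L\log d}}$.

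## 5 Hereditary Width and Entropy

The exponent $2/3$ in Corollary 3 comes from exploring with actions that may have poor rewards. If all subsets have small width, this cost can be avoided. The reason is that such a set has small entropy once a suitable subspace is factored out.

Distance *modulo* a subspace $E$ means Euclidean distance after projection onto $E^\perp$.

**Lemma 6.** *Put $\pi_{\rm KW}$ in isotropic position, and let $r_0=2^{17}$. For every integer $r\in[r_0,2r_0d]$, there is a subspace $E$ of dimension at most $CrL$ such that $\mathcal W$ can be partitioned into at most $\exp(CL\bar\Gamma^2/r)$ cells, each of diameter at most $1/n$ modulo $E$.*

The same subspace serves all cells, and the product of its dimension with the entropy is at most $CL^2\bar\Gamma^2$ for every $r$. This product plays the role of $d\log|\mathcal W|$ in the classical bound.

We apply the information-theoretic analysis of Thompson sampling [12, 23] at all dyadic values of $r$ together. Minimax duality, as in [9], then gives an adversarial guarantee.

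**Lemma 7.** $\mathcal V_n\le CL^2\,\bar\Gamma\sqrt n$.

## 6 Optimality of Mirror Descent

We can now state the main result. Its last part concerns the game with *free queries*. There the learner is rewarded for $w_t$ but observes only $\langle x_t,q_t\rangle$, for a separate point $q_t\in\mathcal W$ of its choice. The adversary sees past actions and queries.

**Theorem 8.** *For every action set $\mathcal W\subset\mathbb R^d$ and every $n\ge1$,*
$$
\frac cL\min\{n,\Gamma\sqrt n\}\ \le\ \mathcal V_n(\mathcal W)\ \le\ C\min\{(\Gamma n)^{2/3},\ L^2\,\bar\Gamma\sqrt n\}.
$$
*Moreover:*

*(a) For $\delta\le c/\log d$,*
$$\frac{c\,\Gamma^2}{\delta^2\log^2(d/\delta)}\le N_\delta\le\frac{C\,\Gamma^2}{\delta^3},$$
*and Mirror Descent with the regularizer (3) attains the upper bound.*

*(b) For every $n$,*
$$\frac cL\min\{n,\bar\Gamma\sqrt n\}\le\sup_{\mathcal U\subset\mathcal W}\mathcal V_n(\mathcal U)\le CL^2\min\{n,\bar\Gamma\sqrt n\}.$$

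*(c) With free queries, Mirror Descent with the regularizer (3) has regret at most $C\min\{n,\Gamma\sqrt n\}$. This is within a factor $CL$ of the value for every $n$.*

*Proof.* The first display combines Corollaries 3 and 5 with Lemma 7.

It gives the upper bound in (a). Hence $L\le C\log(d/\delta)$ at $n=N_\delta$, and so $\min\{1,\Gamma/\sqrt{N_\delta}\}\le C\delta\log(d/\delta)$. The right side is below $1$ in the stated range of $\delta$, which gives the lower bound.

For (b), apply the first display to each $\mathcal U$, using $\bar\Gamma(\mathcal U)\le\bar\Gamma(\mathcal W)$ and $\mathcal V_n\le2n$.

For (c), take $\gamma=1$, query $q_t\sim\pi$ and play $a(\theta_{t-1}+\xi)$ in every round. The proof of Lemma 2 applies without the term $2\gamma n$. The proof of Corollary 5 applies with queries in place of actions in the posterior. ∎

In the full information game of [25], oblivious and adaptive adversaries are equally strong. With bandit feedback they are not, and the width identifies the largest possible gap in learning time.

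Let $\mathcal G_{k,m}$ be the set of points $(1,u)$, where $u\in(\mathbb R^m)^k$ is a unit vector with one nonzero block. These are the extreme points of the $(2,1)$ group norm ball.

**Theorem 9.** *(a) For every action set,*
$$\mathcal V_n^{\rm obl}\ge\frac{c}{\sqrt L}\min\Big\{n,\ \max\{\sqrt d,\ \Gamma^2/d\}\sqrt n\Big\}.$$
*(b) For $\mathcal G_{k,m}$ and $0<\delta<1$, we have $N_\delta^{\rm obl}\le C(m^2+km)\log(2k)/\delta^7$.*

Since $\max\{\sqrt d,\Gamma^2/d\}\ge\Gamma d^{-1/4}$, part (a) and Theorem 8 give, for $\delta\le c/\log d$,
$$N_\delta\le C\,\delta^{-1}\log(d/\delta)\,\sqrt d\ N_\delta^{\rm obl}.$$
The factor $\sqrt d$ is attained. On $\mathcal G_{m,m}$ we have $d=m^2+1$ and $\Gamma^2\asymp m^3$ (Section 7). At accuracy $\delta=c/\log d$, therefore,
$$N_\delta^{\rm obl}=\tilde\Theta(d)\qquad\text{and}\qquad N_\delta=\tilde\Theta(d^{3/2}).$$

The usual analysis of bandit Mirror Descent sums inequalities that hold for every $x_t\in\mathcal X$ conditionally on the past. Any guarantee obtained this way also bounds $\mathcal V_n$, whatever the regularizer, sampling rule or estimator. No such guarantee can be nearly optimal for oblivious adversaries on $\mathcal G_{m,m}$.

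## 7 Examples

Let $K\subset\mathbb R^D$ be compact and invariant under an irreducible compact group of orthogonal maps containing $-I$. Let $\mathcal W=\{1\}\times K$, and take the invariant design on the orbit of a point of $K$ of largest Euclidean norm. By symmetry, $H$ vanishes on the first coordinate and is a multiple of the identity on the others. So (2) holds, and

$$
\Gamma=\sqrt D\ \frac{\mathbb E\max_{u\in K}\langle g,u\rangle}{\max_{u\in K}|u|}. \tag{5}
$$

**$\ell_p$ and Schatten norms.** Formula (5) gives the following values, up to constants depending on $p$. By Theorem 8(a), they determine the learning times.

| $K$ | Range | $\Gamma^2$ |
|---|---|---|
| $\ell_p$ ball in $\mathbb R^m$ | $p=1$ | $m\log m$ |
| | $1<p\le2$ | $m^{3-2/p}$ |
| | $p\ge2$ | $m^2$ |
| Schatten $p$ ball, $m\times m$ | $1\le p\le2$ | $m^{5-2/p}$ |
| | $p\ge2$ | $m^4$ |

For the trace norm ball, exponential weights on a net of rank one matrices [7] matches our lower bound. Hence $\mathcal V_n=\tilde\Theta(\min\{n,m^{3/2}\sqrt n\})$. The related problem of bandit PCA is treated in [6] with an adaptive adversary specific to that problem.

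**Group norms.** For $\mathcal G_{k,m}$, formula (5) gives $\Gamma^2\asymp km(m+\log k)$. Any subset lies in $k$ subspaces of dimension at most $m+1$, and has radius at most $\sqrt d$ in its own Kiefer–Wolfowitz position. Gaussian concentration then gives $\bar\Gamma\le\sqrt d(\sqrt{m+1}+\sqrt{2\log k})$. Thus $\mathcal V_n=\tilde\Theta(\min\{n,m\sqrt{kn}\})$.

**Max norm and tensors.** Fix $s$ and let $K=\{u_1\otimes\dots\otimes u_s:u_i\in\{\pm1\}^m\}$. For $s=2$, its convex hull is equivalent to the max norm ball studied in [25]. Maximizing over $u_1$ alone in (5) gives $\Gamma\ge c\,m^{(s+1)/2}$, while Proposition 1 gives $\bar\Gamma\le C\sqrt s\,m^{(s+1)/2}$. Thus $\mathcal V_n=\tilde\Theta(\min\{n,m^{(s+1)/2}\sqrt n\})$.

**Multi-armed bandits.** For the standard basis of $\mathbb R^d$, Proposition 1 gives $\Gamma\asymp\sqrt{d\log d}$, while $\mathcal V_n=O(\sqrt{dn})$ [4]. So the factor $\sqrt{\log d}$ in Corollary 5 cannot be removed.

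## 8 Conclusion and Discussion

Under bandit feedback, the regularizer that makes Mirror Descent universal can be written down. It is obtained by smoothing the support function of the action set with noise from one design, and that design solves a convex problem. The same design yields an adversary that is nearly worst for every learner.

Three limitations remain. First, when $\Gamma\ll\bar\Gamma$, we determine the learning time and the worst regret over subsets, but not the regret on the set itself at long horizons. Second, the learner in Lemma 7 comes from a minimax argument and is not claimed to be efficient. Third, we allow all bounded affine rewards. A general data domain, as in [25], may admit better nonlinear estimators. It would also be interesting to find a formula for the oblivious learning time, which our results locate only within a factor of about $\sqrt d$.

## Appendix

We use three standard facts about Gaussian vectors [19].

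- **(G1)** If $0\preceq A\preceq B$ and $f$ is convex, then $\mathbb Ef(A^{1/2}g)\le\mathbb Ef(B^{1/2}g)$.
- **(G2)** (Sudakov.) If $u_1,\dots,u_M$ have pairwise distances at least $\delta$, then $\mathbb E\max_i\langle g,u_i\rangle\ge c\delta\sqrt{\log M}$.
- **(G3)** A centered Gaussian vector $x$ satisfies $\mathbb P(\|x\|>u\,\mathbb E\|x\|)\le2e^{-cu^2}$ for all $u>0$.

We also use a matrix Chernoff bound. For independent $d\times d$ random matrices with $0\preceq Y_i\preceq RI$,

$$
\mathbb E\Big(\lambda_{\max}\Big(\sum_i(Y_i-2\mathbb EY_i)\Big)\Big)_+\le2R\log d. \tag{6}
$$

To see this, take $R=1$. Lieb's theorem gives $\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}e^{A+\log\mathbb Ee^Y}$ for fixed symmetric $A$ [27], and $\log\mathbb Ee^{Y_i}\preceq2\mathbb EY_i$. Applying this successively gives $\mathbb E\operatorname{tr}\exp\sum_i(Y_i-2\mathbb EY_i)\le d$. By Jensen's inequality, the left side of (6) is at most $\log(1+d)$.

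### Proof of Proposition 1

In the isotropic position of $\pi_{\rm KW}$ we have $|w|\le\sqrt d$. This gives both upper bounds, and the same argument applies to every subset.

For any design in isotropic position and any subspace $F$, we have $\mathbb E_\pi\operatorname{dist}(w,F)^2=d-\dim F$. We can therefore choose $\lfloor d/2\rfloor+1$ points of $\mathcal W$, each at distance at least $\sqrt{d/2}$ from the span of the earlier ones. Now (G2) gives the lower bound.

The second moment matrices of distributions on $\mathcal W$ form a compact set. Suppose that invertible ones converge to a singular $\Sigma_\pi$ with null vector $v$. Then $\langle v,\cdot\rangle$ vanishes on the support of $\pi$ but not on all of $\mathcal W$. So the distance between some two points of $\mathcal W$, measured in isotropic position, tends to infinity. By (G2), so does the objective. Hence the minimum is attained.

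Now fix a design in isotropic position. The function $\varphi(\theta)=\mathbb Eh(\theta+g)$ is smooth and convex, and $\nabla h=a$ almost everywhere. Gaussian integration by parts gives

$$
\nabla^2\varphi(\theta)=\mathbb E[a(\theta+g)g^\top]\succeq0,\qquad \operatorname{tr}\nabla^2\varphi(\theta)\le\mathbb Eh(g). \tag{7}
$$

In particular, $H=\nabla^2\varphi(0)\succeq0$ and $\operatorname{tr}H=\mathbb Eh(g)$.

Moving mass $s$ to a point $w$ changes the second moment matrix to $(1-s)I+sww^\top$. By dominated convergence, the derivative of the objective at $s=0$ is $\frac12(\operatorname{tr}H-w^\top Hw)$. Thus (2) is necessary. Conversely, for every $\Sigma\succ0$,
$$
\mathbb Eh(\Sigma^{-1/2}g)\ge\mathbb E\langle a(g),\Sigma^{-1/2}g\rangle=\operatorname{tr}(H\Sigma^{-1/2})\ge\operatorname{tr}H-\tfrac12\operatorname{tr}(H(\Sigma-I)).
$$
This shows that (2) is sufficient. It also provides a supporting affine function at every design, which proves convexity. ∎

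### Proof of Lemma 2

Since $\xi$ is centered and $h$ is sublinear, $h\le\Phi\le h+\Phi(0)$. Put $Q\Phi(\theta)=\mathbb E\Phi(\theta+2\epsilon q/\gamma)$, where $q\sim\pi$ and $\epsilon$ is a uniform sign. The geometric law gives $\Phi=ph+(1-p)Q\Phi$ with $p=1/(1+\gamma n)$. Therefore

$$
\gamma(Q\Phi-\Phi)=\frac{\Phi-h}{n}\le\frac{\Phi(0)}n. \tag{8}
$$

Let $\mathbb E_t$ denote expectation given the past. Then $\mathbb E_t\hat x_t=x_t$, and $u_t$ is a subgradient of $\Phi$ at $\theta_{t-1}$. For fixed $q$, the function
$$f(s)=\Phi(\theta_{t-1}+sq/\gamma)-\Phi(\theta_{t-1})-s\langle u_t,q/\gamma\rangle$$
is convex and nonnegative, and it vanishes at $0$. For $|y|\le1$ it follows that $f(y)\le f(1)+f(-1)\le\frac12(f(2)+f(-2))$. By (8),
$$
\mathbb E_t\Phi(\theta_t)-\Phi(\theta_{t-1})-\langle u_t,x_t\rangle\le\Phi(0)/n.
$$
Summing gives $\mathbb Eh(\theta_n)\le2\Phi(0)+\mathbb E\sum_t\langle u_t,x_t\rangle$.

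Next let $M_t=\sum_{s\le t}(x_s-\hat x_s)$. Symmetrization with an independent copy of $\hat x_t$ gives
$$
\mathbb E_t\Phi(M_t)\le\mathbb E_t\Phi(M_{t-1}+2\epsilon\hat x_t)\le(1-\gamma)\Phi(M_{t-1})+\gamma Q\Phi(M_{t-1}).
$$
The second inequality holds because an even convex function of $y\in[-1,1]$ is largest at $1$. By (8), $\mathbb Eh(M_n)\le2\Phi(0)$.

We have $h(\sum_tx_t)\le h(\theta_n)+h(M_n)$, and exploration costs at most $2\gamma$ per round. The regret is therefore at most $4\Phi(0)+2\gamma n$.

It remains to bound $\Phi(0)$. The mixed design satisfies $|q_i|^2\le2d$ and, by (G1), $\mathbb Eh(g)\le\sqrt2\,\Gamma$. By Jensen's inequality, replacing the signs in $\xi$ by standard normal variables loses only a constant factor. Then (G1) and (6) give
$$
\Phi(0)\le\frac{C\Gamma}\gamma\,\mathbb E\,\lambda_{\max}\Big(\sum_{i\le N}q_iq_i^\top\Big)^{1/2}\le\frac{C\Gamma}\gamma\sqrt{\gamma n+d\log d}.\qquad∎
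$$

### Proof of Lemma 4

Take $\ell$ independent copies $(g_i,\mathcal F_i,\mu_i,V_i)$ and one more independent standard Gaussian vector $g_0$. Set
$$S=\sum_{i=1}^\ell g_i,\qquad\psi(\theta)=\mathbb Eh(\theta+\sqrt\ell\,g_0),\qquad\rho=\nabla^2\psi(S).$$
By (7) and the homogeneity of $h$,
$$
\rho\succeq0,\qquad\operatorname{tr}\rho\le\frac\Gamma{\sqrt\ell},\qquad\mathbb E\rho=\frac H{\sqrt{2\ell}}.
$$

Let $\alpha=\mathbb E\langle w^\star,g-\mu\rangle$. For each $i$, the vector $S+\sqrt\ell g_0$ is $g_i$ plus a Gaussian vector of covariance $(2\ell-1)I$ that is independent of copy $i$. Hence
$$
\alpha=\mathbb E\langle\nabla\psi(S),g_i-\mu_i\rangle=\mathbb E\operatorname{tr}(\rho V_i).
$$
The last equality is Gaussian integration by parts, conditionally on $\mathcal F_i$ and the other copies.

Put $P_i=I-V_i$ and $\bar P=\mathbb EP_i$. The $P_i$ are independent and satisfy $0\preceq P_i\preceq I$. By (6) and the hypothesis,
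$$
\begin{aligned}
\mathbb E\operatorname{tr}\Big(\rho\sum_iP_i\Big)&\le2\ell\operatorname{tr}(\bar P\,\mathbb E\rho)+\frac\Gamma{\sqrt\ell}\,\mathbb E\Big(\lambda_{\max}\Big(\sum_iP_i-2\ell\bar P\Big)\Big)_+\\
&\le\frac{\ell\,\Gamma}{4\sqrt{2\ell}}+\frac{2\Gamma\log d}{\sqrt\ell}.
\end{aligned}
$$
Averaging the identity for $\alpha$ over $i$ now gives
$$
\alpha\ge\frac\Gamma{\sqrt{2\ell}}\Big(1-\frac14-\frac{2\sqrt2\log d}\ell\Big)\ge\frac\Gamma{2\sqrt{2\ell}}.\qquad∎
$$

### Proof of Corollary 5

Use the adversary (4) with $\sigma=c_0/\sqrt L$ and $\varepsilon=\sigma\min\{1/\sqrt{8n},1/\Gamma\}$, where $c_0$ is a small constant. For now we ignore the constraint $x_t\in\mathcal X$ and extend the learner arbitrarily to out-of-range observations.

Let $\mathcal F_t$ be generated by the learner's randomness and its first $t$ observations. Given $\mathcal F_{t-1}$, observing $y_t$ is equivalent to observing $\varepsilon\langle g,w_t\rangle+\sigma z_t$. The posterior is therefore $\mathcal N(\mu_t,V_t)$, where $\mu_t$ is a function of the actions and rewards so far and
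$$
V_t^{-1}=I+\frac{\varepsilon^2}{\sigma^2}\sum_{s\le t}w_sw_s^\top .
$$
Since $I-V_t\preceq V_t^{-1}-I$, condition (2) gives $\operatorname{tr}(H(I-V_t))\le n\varepsilon^2\Gamma/\sigma^2\le\Gamma/8$.

Lemma 4 thus applies in every round, with the same $w^\star$. The learner's expected reward is zero. So its expected regret to $w^\star$ is at least
$$
R:=\frac{\varepsilon n\Gamma}{2\sqrt{2\ell}}\ge\frac{c\,\sigma\min\{n,\Gamma\sqrt n\}}{\sqrt{\log d}}.
$$

*Truncation.* Let $\bar w$ be the mean of the design, so $|\bar w|\le1$. Then $\|g\|\le|\langle g,\bar w\rangle|+h(g)+h(-g)$, and hence $\mathbb E\|g\|\le1+2\Gamma\le C\Gamma$. Given $\mathcal F_{t-1}$, the vector $x_t$ is centered Gaussian, with expected norm at most $C\sigma$ by (G1). By (G3),
$$\mathbb P(\|x_t\|>u\sigma)\le2e^{-cu^2}. \tag{9}$$

Modify the adversary to play $0$ from the first round in which $\|x_t\|>1$. By the Cauchy–Schwarz inequality and (9), this changes the expected regret by at most $C\sigma n^{3/2}e^{-c/\sigma^2}$. Since $R\ge c\sigma/\sqrt{\log d}$, the change is at most $R/2$ when $c_0$ is small enough.

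Finally, fixing $g,g',z_1,\dots,z_n$ gives a deterministic adaptive adversary and a fixed comparator. Thus $\mathcal V_n\ge R/2$. ∎

### Proof of Lemma 6

Let $\eta=2^{-17}$. For a finite set $S$, let $\operatorname{Cov}(S)$ be the covariance of the uniform distribution on $S$. We begin with a standard conditioning argument.

**Step 1: flattening.** *There is a constant $\beta$ such that every finite set $S$ of diameter at most $1$ has a subset $S'$ with $|S'|\ge e^{-\beta}|S|$ and $\operatorname{Cov}(S')\preceq\eta I$.*

Let $b=1+\eta^{-1/2}$ and $\beta=2\eta^{-1}\log b$. Choose a nonempty $S'\subset S$ maximizing $\log|S'|-\beta\operatorname{tr}\operatorname{Cov}(S')$. Comparison with $S$ gives the size bound.

Suppose that $S'$ has variance greater than $\eta$ in some direction. Split it along that direction into at most $b$ slabs of width $\sqrt\eta$, each of which has variance at most $\eta/4$ in that direction. Average over the slabs with weights proportional to their sizes. The trace of the covariance drops by at least $3\eta/4$, while the logarithm of the size drops by at most $\log b$. This contradicts maximality.

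**Step 2: halving.** *Suppose that every cell of a partition of $\mathcal W$ has diameter at most $\delta$ modulo a subspace $F$. Then we can add at most $r$ dimensions to $F$ so that, modulo the new subspace, every cell splits into at most $\exp(C\bar\Gamma^2/r)$ pieces of diameter at most $\delta/2$.*

Rescale so that $\delta=1$, and project the cells onto $F^\perp$. Suppose that $e^K$ pieces do not suffice for any choice of the new dimensions. Then for every $E\subset F^\perp$ of dimension at most $r$, some cell contains at least $e^K$ points that are $1/4$-separated modulo $E$. We use this to build a subset of $\mathcal W$ of large width.

Let $k=\lfloor\eta r\rfloor\ge1$. We choose finite sets $S_1,\dots,S_k$ in turn, each inside a projected cell. Let $c_i$ and $Q_i$ be the mean and covariance of $S_i$, and define on $F^\perp$
$$
R_i=\Big(I+\eta^{-1}\sum_{j<i}Q_j\Big)^{-1}.
$$
The matrix $\eta^{-1}\sum_{j<i}Q_j$ has trace at most $r$, so at most $r$ of its eigenvalues exceed $1$. Take $E$ to be the span of the corresponding eigenvectors. Our supposition and Step 1 give a set $S_i$ with $|S_i|\ge e^{K-\beta}$, $Q_i\preceq\eta I$, and

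$$
(u-u')^\top R_i(u-u')\ge\tfrac1{32}\quad\text{for distinct }u,u'\in S_i. \tag{10}
$$

With $B=(Q_i/\eta)^{1/2}\preceq I$, the Woodbury identity gives
$$R_i-R_{i+1}=R_iB(I+BR_iB)^{-1}BR_i\succeq\frac{R_iQ_iR_i}{2\eta}.$$
Summing over $i$,

$$
\sum_{i=1}^kR_iQ_iR_i\preceq2\eta I. \tag{11}
$$

Let $\mathcal U\subset\mathcal W$ consist of one preimage of each point of $\bigcup_iS_i$. Let $\Sigma$ be the second moment matrix of any design on $\mathcal U$. Modulo $F+\operatorname{span}(c_1,\dots,c_k)$, every point of $\mathcal U$ has norm at most $1$. The corresponding compression of $\Sigma$ has trace at most $1$, so at most $k$ of its eigenvalues exceed $1/k$.

Let $G\subset F^\perp$ be spanned by these eigenvectors and the $c_i$, so that $\dim G\le2k$. Let $P$ and $P'$ be the orthogonal projections onto $G$ and $(F+G)^\perp$. Then $P'\Sigma P'\preceq I/k$. For $v\in\operatorname{span}\mathcal U$, with $\Sigma$ inverted on that span, we have $\langle v,P'v\rangle^2\le(v^\top\Sigma^{-1}v)\,(P'v)^\top\Sigma(P'v)$. Hence

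$$
v^\top\Sigma^{-1}v\ge k|P'v|^2. \tag{12}
$$

By (11), some $i$ has $\operatorname{tr}(PR_iQ_iR_i)\le4\eta$. For this $i$, at least half of the points $u\in S_i$ satisfy $|PR_i(u-c_i)|\le\sqrt{8\eta}=1/128$. Let $v$ be the difference of two distinct such points. Since $|R_iv|\le|v|\le1$, inequality (10) gives
$$
\tfrac1{32}\le\langle P'v,R_iv\rangle+\langle v,PR_iv\rangle\le|P'v|+\tfrac1{64}.
$$
By (12), $\mathcal U$ contains at least $e^{K-\beta}/2$ points that are $\sqrt k/64$-separated in the isotropic position of the design.

The design was arbitrary, so (G2) gives $\bar\Gamma^2\ge ck(K-\beta-1)$. Since $k\ge cr$ and $\bar\Gamma^2\ge cd\ge cr$, we conclude that $K\le C\bar\Gamma^2/r$. This proves Step 2.

**Step 3: iteration.** Start with the trivial partition, $F=\{0\}$ and $\delta=2\sqrt d$. Apply Step 2 a total of $\lceil\log_2(2n\sqrt d)\rceil\le CL$ times. ∎

### Proof of Lemma 7

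Put $\pi_{\rm KW}$ in isotropic position, so that $|x|\le1$ on $\mathcal X$. Let $J=\lceil\log_2d\rceil+1$. For $1\le j<J$, Lemma 6 with $r=2^jr_0$ gives a subspace $E_j$ and a partition $\mathcal P_j$. Let $E_J=\mathbb R^d$ and let $\mathcal P_J$ be trivial. Replace each $\mathcal P_j$ by the common refinement of $\mathcal P_j,\dots,\mathcal P_J$. Summing a geometric series, we still have
$$
\dim E_j\le C2^jL,\qquad\log|\mathcal P_j|\le CL\bar\Gamma^22^{-j}.
$$

By covering a ball of radius $\sqrt d$ in $E_1$, refine $\mathcal P_1$ to a partition $\mathcal P_0$ with cells of diameter at most $2/n$ and $\log|\mathcal P_0|\le CL\bar\Gamma^2+CL^2$. Restrict comparators to one representative from each cell of $\mathcal P_0$. This changes the regret by at most $2$.

Let the learner play only these representatives and the support of $\pi_{\rm KW}$. Let it also round each reward to a random sign $\tilde y_t$ with mean $y_t$, and use only these signs. It then has finitely many pure strategies. By the minimax theorem, it suffices to bound the expected regret under an arbitrary finitely supported prior on pairs consisting of an adaptive adversary and a comparator $w^\star$.

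Write $\mathbb E_t$ and $I_t$ for expectation and mutual information given the earlier actions and signs. Draw $w_t$ from the posterior of $w^\star$ with probability $1-1/(2n)$, and from $\pi_{\rm KW}$ otherwise. The second moment matrix $A$ of this distribution satisfies
$$A\succeq\frac I{2n},\qquad A\succeq\tfrac12\mathbb E_t[w^\star w^{\star\top}].$$

Let $Z_j$ be the cell of $w^\star$ in $\mathcal P_j$, and put $\Delta_j=\mathbb E_t[\,\cdot\mid Z_{j-1}]-\mathbb E_t[\,\cdot\mid Z_j]$. These operators are orthogonal projections, and $w^\star-\mathbb E_tw^\star=\sum_j\Delta_jw^\star$. So the conditional regret in round $t$ is at most
$$
\frac1n+\sum_{j=1}^J\mathbb E_t\langle\Delta_jx_t,\Delta_jw^\star\rangle\le\frac1n+\sum_{j=1}^J\sqrt{\mathbb E_t|A^{-1/2}\Delta_jw^\star|^2\ \mathbb E_t|A^{1/2}\Delta_jx_t|^2}.
$$

The vector $A^{-1/2}\Delta_jw^\star$ has second moment matrix at most $2I$. It lies within $\sqrt{2/n}$ of the subspace $A^{-1/2}E_j$, because $\Delta_jw^\star$ is a difference of two averages over one cell of $\mathcal P_j$. The first factor is therefore at most $2\dim E_j+2$.

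Given the history, $w_t$ is independent of the hidden pair. By Pinsker's inequality, the second factor is at most
$$
\mathbb E_t\big\langle\mathbb E_t[x_t\mid Z_{j-1}]-\mathbb E_tx_t,\ w_t\big\rangle^2\le2I_t\big(Z_{j-1};(w_t,\tilde y_t)\big).
$$
In expectation, these mutual informations sum over $t$ to at most $\log|\mathcal P_{j-1}|$. The Cauchy–Schwarz inequality now gives
$$
\mathcal V_n\le3+2\sum_{j=1}^J\sqrt{n(\dim E_j+1)\log|\mathcal P_{j-1}|}.
$$
The term $j=1$ is at most $CL^{3/2}\bar\Gamma\sqrt n$, and each other term is at most $CL\bar\Gamma\sqrt n$. Since $J\le CL$, the lemma follows. ∎

### Proof of Theorem 9

**(a)** Put $\pi_{\rm KW}$ in isotropic position and let $\sigma=c_0/\sqrt L$. We give two oblivious adversaries. Each satisfies (9) and forces regret at least $c\sigma$, so the truncation in Corollary 5 applies. Truncation preserves obliviousness.

First let $\Gamma_0=\mathbb Eh(g)\ge\Gamma$, and take
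$$x_t=\varepsilon g+\sigma z_te,\qquad\varepsilon=\sigma\min\Big\{\frac{\Gamma_0}{2d\sqrt n},\frac1{\Gamma_0}\Big\}.$$
The posterior satisfies $\mathbb E|\mu_t|^2=\mathbb E\operatorname{tr}(I-V_t)\le nd\varepsilon^2/\sigma^2$. The learner's expected reward in each round is thus at most $\varepsilon\sqrt d\,\mathbb E|\mu_{t-1}|\le\varepsilon\Gamma_0/2$. The comparator $a(g)$ earns $\varepsilon\Gamma_0$. Hence the regret is at least $c\sigma\min\{n,\Gamma^2\sqrt n/d\}$.

Second, draw $v\sim\pi_{\rm KW}$ and take
$$x_t=\varepsilon v/d+\sigma z_te,\qquad\varepsilon=\tfrac\sigma4\min\{1,\sqrt{d/n}\}.$$
The comparator $v$ earns $\varepsilon$ per round. Compare the joint law of $v$ and the history with the null law, in which the term $\varepsilon v/d$ is omitted. Under the null law, $\mathbb E\langle v,w_t\rangle^2\le d$. Its relative entropy with respect to the true law is therefore at most $n\varepsilon^2/(2d\sigma^2)$, and the total variation distance is at most $1/8$. Since $|\langle v,w_t\rangle|/d\le1$, the learner earns at most $\varepsilon(d^{-1/2}+1/8)$ per round. Hence the regret is at least $\varepsilon n/8\ge c\sigma\min\{n,\sqrt{dn}\}$.

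**(b)** Write $x_t=(b_t,x_{t,1},\dots,x_{t,k})$. Divide time into epochs of length $\tau=\lceil2(m^2+km)/\delta^5\rceil$. In a given epoch, let $\bar x_j$ be the average of $x_{t,j}$. Any fixed action in block $j$ earns at most $\sum_tb_t+\tau|\bar x_j|$ in that epoch.

We estimate the norms $|\bar x_j|$ with the sketch of [3]. At the start of the epoch, draw $s=\lceil\delta^{-2}\rceil$ independent uniform vectors $v_1,\dots,v_s\in\{\pm m^{-1/2}\}^m$. Make each round a *probe* independently with probability $\delta$. In a probe, choose $j$, $i$ and a sign $\epsilon_t$ uniformly, and play $\epsilon_tv_i$ in block $j$. Set
$$
Y_{ji}=\frac{ks}{\delta\tau}\sum_{\text{probes of }(j,i)}\epsilon_ty_t,\qquad\hat\nu_j=\min\Big\{1,\Big(\frac ms\sum_iY_{ji}^2\Big)^{1/2}\Big\}.
$$
Given the $v_i$, the variable $Y_{ji}$ has mean $\langle\bar x_j,v_i\rangle$ and variance at most $ks/(\delta\tau)$. Because the adversary is oblivious, $\bar x_j$ does not depend on the $v_i$. So $\frac ms\sum_i\langle\bar x_j,v_i\rangle^2$ has mean $|\bar x_j|^2$ and variance at most $2|\bar x_j|^4/s$. It follows that
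$$
\mathbb E\big|\hat\nu_j-|\bar x_j|\big|\le\sqrt{\frac{mks}{\delta\tau}}+\sqrt{\frac2s}\le3\delta.
$$

Before each epoch, choose a block $J$ by exponential weights applied to the estimates from earlier epochs. During the epoch, run the algorithm of Corollary 3 on the sphere in block $J$, treating probes as rounds with zero reward. That sphere has width at most $m+1$. Given $J$, the expected reward in the epoch is therefore at least
$$
\sum_tb_t+\tau|\bar x_J|-C(m\tau)^{2/3}-2\delta\tau\ \ge\ \sum_tb_t+\tau|\bar x_J|-C\delta\tau.
$$

Over $B=\lceil\log(2k)/\delta^2\rceil$ epochs, exponential weights has regret at most $C\sqrt{B\log k}\le C\delta B$ on the estimates. The block $J$ is independent of the current epoch's estimates, so their errors add at most $6\delta B$. With $n=B\tau$, the total regret is at most $C\delta n$. Rescaling $\delta$ completes the proof. ∎
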